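\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\M}{\mathbb{M}}
\newcommand{\Sph}{\mathbb{S}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\vol}{vol}
\DeclareMathOperator{\area}{area}

\title{Reconstructing Convex Classifiers From Counterfactuals:\\
A Short Proof by Symmetry}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
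When the favorable region of a classifier on $[0,1]^d$ is convex, every closest
counterfactual reveals one of its supporting half-spaces. Dissanayake and Dutta
showed that the intersection of $n$ such half-spaces, obtained from i.i.d.\
queries, has expected fidelity $1-\mathcal{O}(n^{-2/(d-1)})$. They import this
rate from a theorem of B\"or\"oczky and Reitzner on random circumscribed
polytopes. We give a self-contained proof of about one page. A reflection
cancels the first-order error of the nearest tangent hyperplane, and what
remains is the mean squared distance to a nearest neighbor on the unit sphere.
The proof does not use curvature. It gives an explicit bound for every $n$,
allows the decision boundary to meet the faces of the cube, and extends to
non-smooth convex regions.
\end{abstract}

\section{Introduction}

A counterfactual explanation shows a rejected applicant a nearby input that the
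model would accept \citep{wachter}. In doing so it discloses part of the model.
The closest accepted input lies on the decision boundary, and the direction
back to the query is normal to that boundary. If the favorable region is
convex, a user can intersect the resulting half-spaces and obtain a polytope
that imitates the classifier.

The polytope approximation theorem of \citet[Theorem 3.2]{dd} measures the
quality of this imitation. For a convex decision boundary of class $C^2$, the
expected fraction of misclassified inputs after $n$ queries is
$\mathcal{O}(n^{-2/(d-1)})$. Their proof identifies this fraction with an
excess volume and then quotes the asymptotic formula of \citet{br}. All of the
difficulty lies in the quoted formula.

The usual direct route to an upper bound of this kind is local. One uses
smoothness to roll a ball of fixed radius inside the body. One deduces that a
point at distance $t$ from the body is cut off by the tangent hyperplanes of a
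boundary patch of radius about $\sqrt t$. One then bounds the area of all such
patches from below and integrates over the parallel surfaces. Patches truncated
by the cube require further attention. Our proof uses no rolling ball, Taylor
expansion, or parallel surface. We average over directions first, and an exact
identity then separates the shape of the body from the dependence on $n$. The
contributions are as follows.

\medskip\noindent
\textbf{A short proof of the fidelity guarantee:} Theorem~\ref{thm:main} is
proved from one reflection identity (Lemma~\ref{lem:sym}), polar coordinates,
and the area of a spherical cap. No result on polytopes and no lemma of
\citet{dd} is used.

\medskip\noindent
\textbf{A stronger statement:} The bound holds for all $n\ge1$. Its constant
depends only on the dimension, the inradius of the favorable region, and a
lower bound on the density of the counterfactuals. Smoothness can be dropped
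(Remark~\ref{rem:smooth}).

\medskip\noindent
\textbf{The role of the query distribution:} In \citet{dd}, positivity of this
density appears in the proof but not in the statement. We show that it cannot
simply be omitted, even for uniform queries (Proposition~\ref{prop:scope}).

\medskip\noindent
\textbf{\textit{Related Works:}}
Model extraction from counterfactuals was studied by \citet{aivodji} and
\citet{wang}. For linear models see \citet{yadav} and \citet{otto}. On the
geometric side, the rate $n^{-2/(d-1)}$ for well-chosen polytopes is due to
\citet{dudley} and \citet{bi}. The closest result to ours is that of
\citet{br}, who treat tangent hyperplanes at random boundary points of a smooth
body. They obtain precise asymptotics, which is more than the fidelity theorem
asserts.

Two ideas in our proof are classical. The first is averaging over rotations to
compare a convex body with a ball. \citet{schneider67,schneider71} used it for
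extremal approximation problems, and \citet{bs} used it in another model of
random circumscribed polytopes. In particular, the ball is known to be the
hardest body to approximate in mean width by inscribed polytopes; see
\citet{hoehner}. Inequality \eqref{eq:key} below is a random version of that
fact for the polar of the favorable region. The second idea is to relate the
volume of a circumscribed polytope to the mean width of its polar, as in
\citet{gg} and \citet{fhz}. Step 2 of our proof is an elementary form of this
relation. We have not seen the two ideas combined to prove the present bound.

\section{Preliminaries}

\textbf{Notations:} Let $d\ge2$ and $Q=[0,1]^d$. We write $\vol$ for Lebesgue
measure and $\area$ for $(d-1)$-dimensional Hausdorff measure. The unit sphere
$\Sph\subset\R^d$ has area $\omega$ and uniform probability measure $\sigma$.
The unit ball of $\R^{d-1}$ has volume $\kappa$. The target classifier accepts
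the points of a compact convex set $\M\subset Q$ with non-empty interior. We
denote by $\Sigma$ the part of the boundary of $\M$ that lies in the open cube.
The rest of that boundary, if any, lies in facets of $Q$.

\begin{definition}[Closest Counterfactual]
The closest counterfactual of $x\in Q\setminus\M$ is the point $\pi(x)\in\M$
nearest to $x$ in Euclidean distance. Its half-space is
$H(x)=\{y:\ip{x-\pi(x)}{y-\pi(x)}\le0\}$.
\end{definition}

For $y\in\M$, the function $t\mapsto\|x-\pi(x)-t(y-\pi(x))\|^2$ on $[0,1]$ is
smallest at $0$. Differentiating there gives $y\in H(x)$. Thus $H(x)$ supports
$\M$ at $\pi(x)$. If $\Sigma$ is $C^1$ and $\pi(x)\in\Sigma$, it is the tangent
half-space at that point.

\medskip\noindent
\textbf{Problem Setting:} The user submits i.i.d.\ queries
$X_1,\dots,X_n\in Q\setminus\M$. The surrogate classifier accepts the points of
the polytope
\[
P_n=Q\cap H(X_1)\cap\dots\cap H(X_n)\supseteq\M .
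\]

\begin{definition}[Fidelity \citep{aivodji}]
The fidelity $\mathrm{Fid}_n$ is the fraction of a finite reference set on
which the target and the surrogate agree.
\end{definition}

The reference points are uniform on $Q$ and independent of the queries. The two
classifiers disagree exactly on $P_n\setminus\M$, so by Fubini's theorem
\begin{equation}\label{eq:fid}
\epsilon_n:=1-\E[\mathrm{Fid}_n]=\int_{Q\setminus\M}\Prob[y\in P_n]\,dy .
\end{equation}

\begin{definition}[Coverage]
The queries have coverage $b>0$ if $\Prob[\pi(X_1)\in A]\ge b\area(A)$ for
every Borel set $A\subseteq\Sigma$.
\end{definition}

The proof in \citet[Appendix A.2]{dd} rests on a theorem that requires the
counterfactuals to have a continuous, nowhere vanishing density on the compact
boundary. Coverage then holds, with $b$ the minimum of that density.

\medskip\noindent
\textbf{Background on Rotational Symmetry:} We need one identity, which is
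essentially the Funk--Hecke formula in degree one. It holds because the
component of $\Theta$ orthogonal to $V$ is as likely to point one way as the
opposite way (proof in Appendix~\ref{app:sym}).

\begin{lemma}\label{lem:sym}
Let $\Theta\in\Sph$ and $V\in\Sph\cup\{0\}$ be random vectors such that
$(\rho\Theta,\rho V)$ has the same law as $(\Theta,V)$ for every orthogonal map
$\rho$. If $a:\Sph\cup\{0\}\to\R^d$ is bounded and Borel, with $a(0)=0$, then
\[
\E\ip{a(V)}{\Theta}=\E\ip{V}{\Theta}\cdot\int_{\Sph}\ip{a(u)}{u}\,d\sigma(u).
\]
\end{lemma}

\section{Main Results}

We first state the fidelity guarantee and then examine its hypothesis and its
exponent. The proof of the guarantee does not depend on the second subsection.

\subsection{Fidelity for convex decision boundaries}

\begin{theorem}\label{thm:main}
Suppose that the convex region $\M$ contains a ball of radius $r>0$, that
$\Sigma$ is $C^1$, and that the queries have coverage $b$. Put
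$\beta=\min\{br^{d-1},1/\omega\}$. Then for every $n\ge1$,
\[
\E[\mathrm{Fid}_n]=1-\epsilon_n,\qquad
0\le\epsilon_n\le\frac{2\,\omega\,d^{(d+1)/2}}{r}\,
(\kappa\beta n)^{-\frac{2}{d-1}} .
\]
In particular, $\epsilon_n=\mathcal{O}(n^{-2/(d-1)})$.
\end{theorem}

For $C^2$ boundaries this gives Theorem 3.2 of \citet{dd}. The idea is to write
$\M=\{g\le1\}$ with $g$ positively homogeneous. A counterfactual in direction
$u$ reveals a linear function $\ip{a(u)}{\cdot}\le g$ that equals $g$ at $u$.
Given a uniform test direction $\Theta$, we use only the nearest sampled
direction $V$. If the sampled directions are uniform, Lemma~\ref{lem:sym}
evaluates the mean error exactly:
\[
\E\big[g(\Theta)-\ip{a(V)}{\Theta}\big]
=\tfrac12\,\E\|\Theta-V\|^2\cdot\E g(\Theta).
\]
The nearest of $n$ directions lies at distance about $n^{-1/(d-1)}$, which
accounts for the rate. Coverage allows us to compare the actual queries with
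uniform directions. The complete proof is in Appendix~\ref{app:main}.

\begin{remark}[Dropping Smoothness]\label{rem:smooth}
The $C^1$ assumption serves only to make supporting half-spaces unique.
Uniqueness almost everywhere is enough, and it holds for every convex body.
Theorem~\ref{thm:main} therefore remains true, with the same constant, without
any smoothness assumption. See Appendix~\ref{app:smooth}.
\end{remark}

\subsection{Query distributions and sharpness}

Some condition on the queries is clearly needed, since a constant query reveals
only one half-space. The next statement shows that uniform queries are adequate
when $\M$ stays away from the faces of the cube, and may be inadequate
otherwise.

\begin{proposition}\label{prop:scope}
\leavevmode
\begin{enumerate}
\item[(i)] Suppose that $\M$ has $C^2$ boundary and lies at distance $\delta>0$
from the boundary of $Q$. Queries with density at least $p>0$ on
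$Q\setminus\M$ have coverage $p\delta$.
\item[(ii)] Let $d=2$ and $\M=\{x\in Q:\|x\|\le1\}$. For queries uniform on
$Q\setminus\M$, we have $\liminf n\epsilon_n>0$. Hence the rate $n^{-2}$ can
fail without coverage.
\item[(iii)] Let $\M$ be the ball of radius $1/4$ concentric with $Q$. There is
$c_d>0$ such that $\epsilon_n\ge c_d\,n^{-2/(d-1)}$ for every $n\ge1$ and every
query distribution.
\end{enumerate}
\end{proposition}

These are direct computations, given in Appendix~\ref{app:scope}. Parts (i) and
(iii) are standard and are included for completeness.

\section{Conclusion}

The fidelity rate for convex classifiers follows from symmetry and the spacing
of random points on a sphere. The error is of second order on average because
its first-order part cancels, whatever the curvature of the decision boundary.

\medskip\noindent
\textbf{Limitations and Future Work:} Our constant is not optimized and grows
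exponentially with $d$. The argument does not identify the limit of
$n^{2/(d-1)}\epsilon_n$, which \citet{br} determine for smooth bodies and which
is not part of the fidelity theorem. It would be interesting to find the
worst-case rate in each dimension for uniform queries when $\M$ touches the
faces of the cube.

\medskip\noindent
\textbf{Broader Impact:} We analyze an existing reconstruction method. The
analysis shows that giving a convex favorable region sharp corners does not by
itself protect it from that method.

\appendix
\section{Proofs of the Results}

\subsection{Proof of Lemma~\ref{lem:sym}}\label{app:sym}

\begin{proof}
We may replace $(\Theta,V)$ by $(\rho\Theta,\rho V)$, where $\rho$ is an
independent, uniformly distributed orthogonal map. Conditioning on
$(\Theta,V)=(\theta,v)$, it suffices to show that
\[
\E\ip{a(\rho v)}{\rho\theta}=\ip{v}{\theta}\int_{\Sph}\ip{a(u)}{u}\,d\sigma(u).
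\]
Both sides vanish if $v=0$. Otherwise write $\theta=\ip{v}{\theta}v+z$ with
$z\perp v$. The first summand contributes the right-hand side, because $\rho v$
is uniform on $\Sph$. Let $J$ be the orthogonal map that fixes $v$ and negates
$v^\perp$. Replacing $\rho$ by $\rho J$ preserves its law and changes the sign
of $\ip{a(\rho v)}{\rho z}$, so $z$ contributes zero.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}\label{app:main}

\begin{proof}
Move the origin to the center of the given ball, so that $Q$ lies within
distance $R=\sqrt d$ of it. Let $g(y)=\inf\{s>0:y\in s\M\}$. Then
$\M=\{g\le1\}$, and $1/R\le g\le1/r$ on $\Sph$. The boundary point of $\M$ in
direction $u\in\Sph$ is $w(u)=u/g(u)$. Let $\{y:\ip{a(u)}{y}\le1\}$ be the
tangent half-space at $w(u)$ if $w(u)\in\Sigma$. Otherwise let it be the
half-space of the first facet of $Q$, in a fixed order, that contains $w(u)$.
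In both cases it supports $\M$ at $w(u)$, so
\begin{equation}\label{eq:a}
\ip{a(u)}{\cdot}\le g\qquad\text{and}\qquad\ip{a(u)}{u}=g(u).
\end{equation}
The map $a$ is Borel, and $\|a\|\le1/r$. Set $a(0)=0$.

\medskip\noindent
\emph{Step 1: Compare with uniform directions.}
Let $U_1,\dots,U_n$ be independent, each uniform on $\Sph$ with probability
$\beta\omega$ and equal to $0$ otherwise. Put $U_0=0$ and
\[
h(y)=\max_{0\le i\le n}\ip{a(U_i)}{y}\le g(y).
\]
Fix $y\in Q$ and let $A=\{u\in\Sph:\ip{a(u)}{y}>1\}$. The facet half-spaces
contain $y$. Hence $w(A)\subseteq\Sigma$, and every counterfactual in $w(A)$
cuts off $y$. The map $x\mapsto x/\|x\|$ is $(1/r)$-Lipschitz on
$\{\|x\|\ge r\}$ and sends $w(A)$ onto $A$. Therefore
\[
\Prob[y\notin H(X_1)]\ge b\area(w(A))\ge br^{d-1}\area(A)\ge\Prob[U_1\in A].
\]
By independence, $\Prob[y\in P_n]\le\Prob[h(y)\le1]$. Thus \eqref{eq:fid} gives
\[
\epsilon_n\le\E\vol\{y:\|y\|\le R,\ h(y)\le1<g(y)\}.
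\]

\noindent
\emph{Step 2: Integrate along rays.}
If $s\theta$ belongs to this set, with $s>0$ and $\theta\in\Sph$, then
\[
0<s-\frac1{g(\theta)}\le s-\frac{s\,h(\theta)}{g(\theta)}
\le R^2\big(g(\theta)-h(\theta)\big).
\]
Let $\Theta$ be uniform on $\Sph$ and independent of the $U_i$. Using polar
coordinates and $s^{d-1}\le R^{d-1}$, we get
\begin{equation}\label{eq:rays}
\epsilon_n\le\omega R^{d+1}\,\E[g(\Theta)-h(\Theta)].
\end{equation}

\noindent
\emph{Step 3: Use the nearest direction.}
Let $V$ be the first of $U_0,\dots,U_n$ that maximizes $\ip{U_i}{\Theta}$. This
rule involves only inner products, so the law of $(\Theta,V)$ is orthogonally
invariant. By Lemma~\ref{lem:sym} and \eqref{eq:a},
\begin{equation}\label{eq:key}
\E h(\Theta)\ge\E\ip{a(V)}{\Theta}=\E\ip{V}{\Theta}\cdot\E g(\Theta).
\end{equation}
Since $g\le1/r$ on $\Sph$, \eqref{eq:rays} becomes
$\epsilon_n\le(\omega R^{d+1}/r)\,\E[1-\ip{V}{\Theta}]$.

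For $0<t<1$, the cap $\{u\in\Sph:\ip{u}{\Theta}\ge1-t\}$ projects orthogonally
onto a $(d-1)$-ball of radius $\sqrt{2t-t^2}\ge\sqrt t$. Its area is thus at
least $\kappa t^{(d-1)/2}$. The variable $1-\ip{V}{\Theta}$ lies in $[0,1]$,
and it exceeds $t$ only if all the $U_i$ miss this cap. Hence
\[
\E[1-\ip{V}{\Theta}]\le\int_0^\infty e^{-n\beta\kappa t^{(d-1)/2}}\,dt
=\Gamma\!\left(1+\tfrac2{d-1}\right)(\kappa\beta n)^{-\frac2{d-1}}
\le2(\kappa\beta n)^{-\frac2{d-1}}.\qedhere
\]
\end{proof}

\subsection{Proof of Remark~\ref{rem:smooth}}\label{app:smooth}

\begin{proof}
A finite convex function on $\R^d$ is differentiable almost everywhere. By
homogeneity, $g$ is differentiable at $\sigma$-almost every $u\in\Sph$. Put
$a(u)=\nabla g(u)$ at these points and $a(u)=0$ elsewhere. The inequality in
\eqref{eq:a} holds for all $u$ and the equality for almost all $u$, which
suffices for \eqref{eq:key}.

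In Step 1, $g$ is differentiable at every $u\in A$. Hence
$\{\ip{a(u)}{\cdot}\le1\}$ is the only half-space supporting $\M$ at $w(u)$. It
excludes the point $y\in Q$, so $w(u)$ lies in no facet of $Q$. Thus again
$w(A)\subseteq\Sigma$, and every counterfactual in $w(A)$ cuts off $y$. The
rest of the proof is unchanged.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:scope}}\label{app:scope}

\begin{proof}
(i) Let $\nu$ be the outer unit normal and $k_j\ge0$ the principal curvatures.
For $w\in\Sigma$ and $0<t<\delta$, the point $w+t\nu(w)$ lies in $Q\setminus\M$
and has closest counterfactual $w$. The map $(w,t)\mapsto w+t\nu(w)$ is
injective, with Jacobian $\prod_j(1+tk_j)\ge1$. So
$\vol(\pi^{-1}(A))\ge\delta\area(A)$ for every Borel set $A\subseteq\Sigma$.

\medskip\noindent
(ii) For $0<\alpha\le\pi/4$, the rejected points of polar angle at most
$\alpha$ have measure $F(\alpha)=(\tan\alpha-\alpha)/2$, and
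$F(\alpha)\sim\alpha^3/6$ as $\alpha\to0$. A query of angle $\psi$ cuts off a
point $y\in Q$ of angle $\varphi$ exactly when $\|y\|\cos(\psi-\varphi)>1$.
Since $\|y\|\cos\varphi\le1$, this is impossible when
$2\varphi\le\psi\le\pi/2$. If no query has angle below $2\alpha$, then every
rejected point of angle at most $\alpha$ is therefore misclassified. For
$\alpha\le\pi/8$ we obtain
\[
\epsilon_n\ge F(\alpha)\left(1-\frac{F(2\alpha)}{1-\pi/4}\right)^n .
\]
Take $\alpha=n^{-1/3}$. Then $nF(\alpha)\to1/6$, and the second factor has a
positive limit.

\medskip\noindent
(iii) Put the origin at the center and let $r=1/4$. Write the counterfactuals
as $ru_1,\dots,ru_n$. For $0<t\le1/2$, each cap
$\{\theta\in\Sph:\ip{\theta}{u_i}>1-t\}$ has $\sigma$-measure at most
$C_d\,t^{(d-1)/2}$. Take $t=c\,n^{-2/(d-1)}$, with $c\in(0,1/2]$ depending only
on $d$ and so small that these $n$ caps cover at most half of $\Sph$. For an
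uncovered direction $\theta$, all points $s\theta$ with $r<s\le r(1+t)$ lie in
$P_n\setminus\M$. Hence $\vol(P_n\setminus\M)\ge\omega r^dt/2$.
\end{proof}

\end{document}
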